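# Knapsack Problems with Definable Constraints: A Conditional Trichotomy for Approximation Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malmström's class Max Φ gives a syntactic condition that suffices for a fully polynomial-time approximation scheme (FPTAS). We determine what is necessary. Our class Max Ψ consists of the knapsack problems whose constraint is a closed, monotone condition on a fixed number of rational weight sums that is first-order definable over the reals. Every such problem has a PTAS. Assuming FPT ≠ W[1], it has an efficient PTAS if and only if its infeasible region is always convex. Assuming that $k$-cliques in $r$-uniform hypergraphs, for some fixed $r$, cannot be found in time $f(k)n^{o(k)}$, it has an FPTAS if and only if its constraint is always a finite disjunction of linear ones. The same classification holds for minimization.

## 1 Introduction

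NP-hard problems that can be approximated arbitrarily well come in three grades. Some have an FPTAS, some have only an efficient scheme (EPTAS), and some have only a PTAS. Can the grade of a problem be read off from the formula that defines it?

Papadimitriou and Yannakakis [26] derived approximability from logical form. Malmström [23] did so for weighted structures, using metafinite model theory [17]. The problems in his class Max Φ maximize a linear functional under a constraint $G(f)\le B$, where $G$ is strictly monotone and orders the solutions $f$ in a translation-invariant way. He proved that they all have an FPTAS. Woeginger [28] gave a criterion in terms of dynamic programs. Both criteria are sufficient conditions only.

Outside these classes, constraints have been studied one at a time. With two linear constraints there is a PTAS [13], but no FPTAS unless P = NP [21] and no EPTAS unless FPT = W[1] [22]. A sum of squares of linear forms also admits a PTAS [12] and, unless P = NP, no FPTAS [28]. For objects with independent Gaussian sizes and a bounded overflow probability, there is a PTAS [16] and an FPTAS that may exceed the capacity [27]; see [20] for an account.

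We treat all of these constraints at once. Fix a first-order formula $\varphi(y,b)$ over the ordered field of reals. It defines sets $S_b=\{y\in\mathbb R^d_+:\varphi(y,b)\}$, which we require to be closed and downward closed. The associated problem in Max Ψ is

$$\mathrm{opt}(\mathfrak D)=\max_{f\le c}\Big\{\sum_{i\in A}f(i)p(i)\;:\;\sum_{i\in A}f(i)w(i)\in S_b\Big\}.$$

The input consists of profits $p$, multiplicity bounds $c$, rational weight vectors $w$ and rational parameters $b$. We call $S_b$ *reverse convex* if its complement in $\mathbb R^d_+$ is convex. We call it *flat* if it is a finite union of ordinary knapsack constraints. We prove the following in Section 3.

**Theorem.** *Every problem in* Max Ψ *has a PTAS. If* FPT ≠ W[1], *it has an EPTAS exactly when all $S_b$ are reverse convex. Under the clique hypothesis, it has an FPTAS exactly when all $S_b$ are flat.*

The *clique hypothesis* says that for some fixed $r\ge2$, $k$-cliques in $r$-uniform hypergraphs cannot be found in time $f(k)n^{o(k)}$. The theorem is thus a conditional converse to Malmström's. Within Max Ψ, only disjunctions of his linear constraints have an FPTAS, and curvature at a single boundary point excludes one. For instance, the Gaussian problem has an EPTAS and, under the hypothesis, no FPTAS.

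The clique hypothesis follows from the Exponential Time Hypothesis (ETH) [4], and we know of no converse. The difference matters, because a recent preprint [5], which we have not checked, announces a refutation of ETH. We do not know whether FPT ≠ W[1] suffices for the last statement of the theorem. When the constraint is given by a membership oracle, we show without any hypothesis that reverse convexity does not guarantee an FPTAS.

The difficult case is a reverse convex constraint that is not flat. Such problems can be solved exactly in quasi-polynomial time when the optimum is polynomially bounded, so strong NP-hardness is not to be expected. We reduce from the clique problem instead. The main step writes the square of a long number as a sum of local terms in its digits, provided that the digits lie in a linear code of high rate.

This step uses the degree-splitting argument of Croot, Lev and Pach [6], as it is applied to matrix rigidity in [9] (see also [10]). Digits on widely separated scales occur in the lower bounds for parametric shortest paths [3,24], and equalities are enforced by sums of squares in [1]. Frijio's disproof of the τ-conjecture for Newton polygons [14] also decomposes a square. It relies on cancellation between signed terms, and we do not use it.

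Section 4 transfers the classification to minimization problems.

## 2 Preliminaries

### 2.1 Optimization problems

Inputs are finite sets with finitely many weight functions into $\mathbb N$, as in [23]. A rational weight is a quotient of two such functions. We write $|\mathfrak D|$ for the binary length of the input $\mathfrak D$.

**Definition 1.** An *approximation scheme* returns, for every $\mathfrak D$ and $\varepsilon>0$, a feasible solution with relative error at most $\varepsilon$. It is a *PTAS* if its time is polynomial in $|\mathfrak D|$ for each fixed $\varepsilon$. It is an *EPTAS* if its time is $F(1/\varepsilon)|\mathfrak D|^{O(1)}$ with $F$ computable, and an *FPTAS* if $F$ is a polynomial.

**Definition 2.** The *clique hypothesis* states that there is an $r\ge2$ for which no algorithm decides in time $f(k)n^{o(k)}$, with $f$ computable, whether an $r$-uniform hypergraph on $n$ vertices has a clique of $k$ vertices.

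For fixed $r$ this problem is in W[1] [7]. So the hypothesis implies FPT ≠ W[1] and P ≠ NP.

### 2.2 Definable sets

"Definable" means first-order definable in $(\mathbb R,+,\cdot,<)$ with rational parameters. We use three standard facts [2,8,11].

* **(F1)** The truth of a fixed formula at rational arguments can be decided in polynomial time. If the formula defines a finite set for given rational parameters, its points can be computed in polynomial time as algebraic numbers. So can the signs of rational affine forms at these points.
* **(F2)** A definable function on an open set is $C^3$ on a dense open subset with finitely many components. Its values and derivatives at algebraic points are algebraic. Every nonempty definable set contains an algebraic point.
* **(F3)** For $n$ rational vectors $v_i\in\mathbb R^d$, with $d$ fixed, the sign patterns of $(\langle a,v_i\rangle)_i$ for $a\in\mathbb R^d$ can be listed in polynomial time. There are $O(n^d)$ of them.

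### 2.3 Constraints and gauges

**Definition 3.** A *constraint* is a nonempty, closed, definable set $S\subseteq\mathbb R^d_+$ such that $0\le y'\le y\in S$ implies $y'\in S$. It is *reverse convex* if $U=\mathbb R^d_+\setminus S$ is convex. It is *flat* if it is a finite union of *linear pieces*

$$\{y\in\mathbb R^d_+:\ \operatorname{supp}y\subseteq T,\ \langle a,y\rangle\le1\},\qquad T\subseteq\{1,\dots,d\},\quad a\in\mathbb R^d_+ .$$

Let $O_T=\{y\ge 0:\operatorname{supp}y=T\}$, viewed as an open subset of $\mathbb R^T$. Call $T$ *proper* if $O_T$ meets both $S$ and $U$. For proper $T$ define the *gauge*

$$g_T(y)=\min\{s>0: y/s\in S\},\qquad y\in O_T .$$

It is finite, positive, definable, monotone and homogeneous of degree one. The last two properties make it continuous. A point $y\in O_T$ lies in $S$ if and only if $g_T(y)\le1$.

**Lemma 4.** *Let $S$ be a constraint.*

1. *$S$ is reverse convex if and only if all its gauges are concave. In that case every point of $S$ lies in a linear piece contained in $S$.*
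2. *$S$ is flat if and only if each gauge is a minimum of finitely many linear functions.*

*Proof.* (1) Let $U$ be convex, $g=g_T$, $y,y'\in O_T$ and $\tau>0$. The points $(1+\tau)y/g(y)$ and $(1+\tau)y'/g(y')$ lie in $U$. Hence so does their convex combination $(1+\tau)(y+y')/(g(y)+g(y'))$. Letting $\tau\to0$ gives $g(y+y')\ge g(y)+g(y')$, so $g$ is concave.

Conversely, let all gauges be concave, so that every $U\cap O_T$ is convex. Let $x$ lie strictly between $y,y'\in U$, and put $T=\operatorname{supp}x$. Since $U$ is relatively open, $(1-\tau)y+\tau x$ and $(1-\tau)y'+\tau x$ lie in $U\cap O_T$ for small $\tau>0$. The point $x$ lies between them, so $x\in U$.

Now let $y\in S\cap O_T$. If $T$ is not proper, take the piece with $a=0$. Otherwise let $a$ be a supergradient of $g_T$ at $y$. By homogeneity $g_T\le\langle a,\cdot\rangle$ on $O_T$, with equality at $y$. So $a\ge0$, and since $S$ is closed, the piece given by $T$ and $a$ is contained in $S$.

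(2) If $S$ is the union of the pieces $(T_i,a_i)$, then $g_T=\min\{\langle a_i,\cdot\rangle:T_i\supseteq T\}$. Conversely, the linear functions in the minima give pieces contained in $S$. Together with the closures of the sets $O_T\subseteq S$, they cover $S$. □

In particular, flat constraints are reverse convex. Every other constraint has one of two local forms.

**Lemma 5.** *If $S$ is not flat, there are a proper $T$ and algebraic vectors $z\in O_T$, $e\in\mathbb R^T$ such that $g=g_T$ satisfies $g(z)=1$ and, for small $|t|$,*

1. *$g(z+te)\ge1+t^2$, if $S$ is not reverse convex;*
2. *$g(z+te)=1-t^2+O(|t|^3)$, if $S$ is reverse convex.*

*Proof.* (1) Some gauge $g$ is not concave. So there is a segment $y(t)$, $0\le t\le1$, with rational ends on which $g(y(t))$ falls below its chord $l(t)$. For small rational $c>0$, the function $g(y(t))-l(t)+ct(1-t)$ vanishes at both ends and takes a negative value. It therefore has an algebraic interior minimizer.

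Move the origin to this minimizer and rescale. We obtain algebraic $z,e_0,\kappa$ and $c'>0$ with $g(z)=1$ and $g(z+te_0)\ge1+\kappa t+c't^2$ for small $|t|$. For $e=e_0-\kappa z$, homogeneity gives

$$g(z+te)=(1-\kappa t)\,g\Big(z+\frac{t}{1-\kappa t}e_0\Big)\ge1+\frac{c't^2}{1-\kappa t}.$$

Now rescale $e$.

(2) All gauges are concave. Suppose that the Hessian of $g_T$ vanishes on the open set given by (F2). Then $g_T$ is linear on each of finitely many components. These linear functions dominate $g_T$ by concavity, and $g_T$ is their minimum by continuity. By Lemma 4 this cannot happen for all $T$.

Hence some gauge $g$ is $C^3$ near a rational point and has a negative second derivative there in a rational direction $e_0$. Scale the point to $z$ with $g(z)=1$. Homogeneity gives $\langle\nabla g(z),z\rangle=1$ and $\nabla^2g(z)z=0$. So in the direction $e=e_0-\langle\nabla g(z),e_0\rangle z$ the first derivative vanishes and the second is still negative. Rescale $e$. □

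## 3 The class Max Ψ

**Definition 6.** A problem in Max Ψ is given by a formula $\varphi(y,b)$ such that, for each tuple $b$ of nonnegative rationals, $S_b=\{y\in\mathbb R^d_+:\varphi(y,b)\}$ is a constraint or empty. An instance $\mathfrak D$ consists of a finite set $A$, functions $p,c:A\to\mathbb N$ and $w:A\to\mathbb Q^d_+$, and a tuple $b$ with $S_b\neq\emptyset$. The goal is to maximize $\sum_i f(i)p(i)$ over all $f:A\to\mathbb N$ with $f\le c$ and $\sum_i f(i)w(i)\in S_b$.

Replace the $c(i)$ copies of $i$ by bundles of $1,2,4,\dots$ copies and one remainder bundle. We may then assume $c=1$. Solutions are now sets $I\subseteq A$, with profit $p(I)$ and weight $w(I)$.

**Example 7.** Max Bounded Knapsack, the basic problem of Max Φ, is the case $y_1\le b_1$. The Gaussian problem, with overflow probability below $1/2$, has the constraint $y_1+b_2\sqrt{y_2}\le b_1$. Here $y_1$ is the total mean, $y_2$ the total variance, and $b_2$ a rational safety factor.

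Our main result is the following. Throughout, $b$ ranges over the tuples with $S_b\ne\emptyset$.

**Theorem 8.** *Let $\mathcal Q\in$* Max Ψ.

1. *$\mathcal Q$ has a PTAS.*
2. *If all $S_b$ are reverse convex, $\mathcal Q$ has an EPTAS with time $(1/\varepsilon)^{O(\log(1/\varepsilon))}|\mathfrak D|^{O(1)}$. Otherwise it has no FPTAS unless* P = NP, *and no EPTAS unless* FPT = W[1].
3. *If all $S_b$ are flat, $\mathcal Q$ has an FPTAS. Otherwise it has no FPTAS unless the clique hypothesis fails.*

We first give three algorithms. We then turn the two local forms of Lemma 5 into reductions. The second reduction starts from an auxiliary problem, whose hardness is the core of the proof.

### 3.1 The algorithms

The first algorithm follows Frieze and Clarke [13].

**Proposition 9.** *Every problem in* Max Ψ *has a PTAS.*

*Proof.* Let $I^*$ be optimal and $N=\lceil d/\varepsilon\rceil$. Try all sets with at most $N$ objects. If $|I^*|>N$, one of them is the set $I_0$ of the $N$ most profitable objects of $I^*$. Let $A'$ consist of the objects outside $I_0$ whose profit is at most the least profit in $I_0$, which is at most $\mathrm{opt}/N$.

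Number the objects $1,2,\dots$ and put $p'(i)=p(i)+\kappa^i$, for a small $\kappa>0$ of polynomial length. For any $\mu\in\mathbb R^d$, at most $d$ objects satisfy $p'(i)=\langle\mu,w(i)\rangle$. Indeed, $d+1$ weight vectors obey a nontrivial relation with integer coefficients $c_i$ of polynomial length. The sum $\sum c_ip'(i)$ is not zero, because $0<|\sum c_i\kappa^i|<1$.

Maximize $\sum x_ip'(i)$ over $x\in[0,1]^{A'}$ subject to $\sum x_iw(i)=w(I^*\setminus I_0)$, and let $\mu$ be an optimal dual vector. Put $I_\mu=\{i\in A':p'(i)>\langle\mu,w(i)\rangle\}$. An optimal $x$ equals $1$ on $I_\mu$ and is nonzero on at most $d$ further objects. So $I_0\cup I_\mu$ is feasible. Since profits are integers and $\sum\kappa^i<1$, its profit is at least $\mathrm{opt}-d\cdot\mathrm{opt}/N$. By (F3) we can try all sets $I_\mu$. □

**Proposition 10.** *If all $S_b$ are flat, there is an FPTAS.*

*Proof.* For proper $T$, let $V_T$ be the set of vectors $a\in\mathbb R^T$ such that $g_T=\langle a,\cdot\rangle$ on a nonempty open set. If $O_T\subseteq S_b$, let $V_T=\{0\}$. By Lemma 4 these sets are finite, and $S_b$ is the union of the pieces $(T,a)$ with $a\in V_T$. The sets $V_T$ are defined by fixed formulae with parameter $b$, so (F1) computes them.

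Run the knapsack FPTAS [19] on each piece and return the best result. That algorithm only compares sums of sizes with each other and with the capacity, which (F1) permits. □

For a general reverse convex constraint we do not know the right piece. We therefore arrange the scheme of [19] in few rounds of comparisons and run it for all pieces at once. The halving is that of Gusfield [18], which is used for quasi-convex objectives in [25].

**Algorithm** `OneDir`$(T,\Lambda,a)$. Let $N=\lceil3/\varepsilon\rceil$. Keep the objects with $\operatorname{supp}w(i)\subseteq T$ and $0<p(i)\le2\Lambda$. The *size* of $i$ is $\langle a,w(i)\rangle$. Call $i$ *large* if $p(i)>\Lambda/N$ and *small* otherwise. A large object has the *rounded profit* $\lfloor p(i)N^2/\Lambda\rfloor$.

1. For each rounded profit, keep only the $2N$ large objects of least size. Sort the small objects by increasing ratio of size to profit.
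2. Partition the remaining large objects into singletons, and merge the parts in pairs, in rounds, until one part is left. For each part and each attainable total rounded profit $\pi\le2N^2$, maintain one subset of least size.
3. Output every union of a subset from the last table with an initial segment of the small objects.

**Proposition 11.** *If all $S_b$ are reverse convex, there is an EPTAS with time $(1/\varepsilon)^{O(\log(1/\varepsilon))}|\mathfrak D|^{O(1)}$.*

*Proof.* Let $I^*$ be optimal, with positive profit and without objects of profit zero. By Lemma 4, $w(I^*)$ lies in a piece $(T,a)$ contained in $S_b$. Let $\Lambda$ be the power of two with $\Lambda\le\mathrm{opt}<2\Lambda$.

The set $I^*$ has fewer than $2N$ large objects. So they can be exchanged for objects kept in step 1, with the same rounded profits and no greater size. The last table therefore contains a set that is no larger than the large part of $I^*$ and loses at most $2\Lambda/N$ in profit. The longest initial segment that is no larger than the small part of $I^*$ loses at most $\Lambda/N$. Their union lies in the piece and has profit at least $(1-\varepsilon)\mathrm{opt}$.

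We can try all $T$ and $\Lambda$. The algorithm depends on $a$ only through the signs of $\langle a,v\rangle$ for certain rational vectors $v$. Step 1 involves $O(|A|^2)$ such vectors and leaves at most $4N^3$ large objects. Step 2 then has $O(\log N)$ rounds. Each round involves $N^{O(1)}$ vectors, which are determined by the earlier rounds.

In step 1 and in every round, branch over all sign patterns, using (F3). This gives $|A|^{O(d)}N^{O(d\log N)}$ branches, one of which is the run with the true $a$. Return the best feasible output. □

### 3.2 Two reductions

Fix $b$ such that $S_b$ is not flat, and take $g,z,e$ from Lemma 5. Both reductions produce a number $P$, a gap $\rho\in(0,1)$ of polynomial length, and algebraic weights in $O_T$ with these properties:

* For a positive instance, some set of profit at least $P$ has $g(w(I))\le1$.
* For a negative instance, every such set has $g(w(I))\ge1+\rho$.

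Round all coordinates down to rationals with relative error at most $\rho/2$. Since $g$ is monotone and homogeneous and $(1-\rho/2)(1+\rho)>1$, we get $\mathrm{opt}\ge P$ exactly for the positive instances. A scheme run with $\varepsilon=1/(2P)$ decides this.

The first reduction generalizes those of [21,22].

**Lemma 12.** *If some $S_b$ is not reverse convex, an FPTAS implies* P = NP *and an EPTAS implies* FPT = W[1].

*Proof.* Given integers $a_1,\dots,a_n,a^*$ and $k\le n$, we ask whether $k$ of the $a_i$ sum to $a^*$. This is NP-hard, and W[1]-hard with parameter $k$ [7]. Put $P=k$, $p(i)=1$ and

$$w(i)=z/k+\zeta(a_i-a^*/k)\,e .$$

Here $\zeta>0$ has polynomial length and is small enough that all weights lie in $O_T$ and Lemma 5(1) applies to all sums of $k$ of them. A set $I$ of $k$ objects has weight $z+\zeta(\sum_{i\in I}a_i-a^*)e$. Its gauge is $1$ if the sum equals $a^*$ and at least $1+\zeta^2$ otherwise. Every larger set contains a set of $k$ objects. □

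**Definition 13.** An instance of Parabola Subset Sum consists of positive integers $p_i$ and $P$ in unary, and integers $X_i,Y_i$ in binary. The question is whether some set $I$ satisfies $p(I)=P$ and $Y(I)\le X(I)^2$.

**Lemma 14.** *If some $S_b$ is reverse convex but not flat, an FPTAS yields a polynomial-time algorithm for* Parabola Subset Sum.

*Proof.* Let $\Xi=1+\sum_i(|X_i|+|Y_i|)$ and $\zeta=c/(P^2\Xi^3)$, where $c>0$ is a small rational constant depending on $S_b$. Give object $i$ the profit $p_i$ and the weight $(1-\zeta^2/2)w'(i)$, where

$$w'(i)=(p_i/P+\zeta^2Y_i)\,z+\zeta X_i\,e .$$

If $p(I)=P$, then $w'(I)=(1+\zeta^2Y(I))z+\zeta X(I)e$. Lemma 5(2) and homogeneity give

$$g(w'(I))=1+\zeta^2\big(Y(I)-X(I)^2\big)+O(\zeta^3\Xi^3),$$

and the error is at most $\zeta^2/8$ for small $c$. So $g(w(I))\le1$ if $Y(I)\le X(I)^2$. Otherwise $Y(I)-X(I)^2\ge1$, and $g(w(I))\ge1+\zeta^2/4$.

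For small $c$ we also have $w'(i)\ge(1-\frac1{4P})\frac{p_i}{P}z$. Hence $p(I)\ge P+1$ implies $g(w'(I))\ge1+\frac1{2P}$, and again $g(w(I))\ge1+\zeta^2/4$. □

### 3.3 Hardness of Parabola Subset Sum

We shall distribute the digits of a $k$-tuple of vertices among several players. Each player sees only a small fraction of the digits. The equation $p(I)=P$ carries too little information to make the players agree, so the parabola has to do this. The next lemma allows us to turn $Y-X^2$ into a sum of variances.

For an integer $L\ge4$ put

$$K=20L,\quad q=K^2,\quad h_0=q^3,\quad h=Kh_0,\quad \Omega=\{\pm1,\pm3,\dots,\pm(q-1)\}.$$

The digits are indexed by $J=\{1,\dots,L\}\times\Omega^h$, a set of size $R=Lq^h$. For $u=(u_0,\dots,u_h)\in J$ we call $u_0$ the *level* of $u$. Let $\operatorname{dist}(u,v)$ be the number of positions $i\ge1$ at which $u_i$ and $v_i$ have opposite signs.

**Lemma 15.** *From $L$ one can compute a positive integer $\Gamma$ and an integer matrix $C$, with column set $J$ and at most $2R/L$ rows, that have the following property. For every integer $M\ge2$ there are distinct powers $\eta_u$ of $M$ and rationals $\gamma_{uv}$ such that*

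1. *every $x\in\mathbb R^J$ with $Cx=0$ satisfies*
$$\Big(\sum_u\eta_ux_u\Big)^2=\sum_u\eta_u^2x_u^2+\sum_{u,v}\gamma_{uv}x_ux_v;$$
2. *$\gamma_{uv}\ne0$ only if $v_0>u_0$ and $\operatorname{dist}(u,v)\le5h/K$;*
3. *$|\gamma_{uv}|\le\Gamma\eta_v^2/M$.*

*They can be computed in time $f(L)(\log M)^{O(1)}$, with $f$ computable.*

*Proof.* For an integer word $s$ of length $j$, put $\nu(s)=\sum_{i=1}^js_i(4q)^{j-i}$. If all $|s_i|\le q-1$, then

$$|\nu(s)|<(4q)^j/4. \tag{1}$$

Let $\eta_u=M^{\nu(u)}$. These numbers are integers and increase with the lexicographic order of $J$.

*The equations.* Let $\omega(t)=\max(|t|,K)$. The mean of $|t|$ on $\Omega$ is $q/2$. So the mean of $\omega$ is $q/2+(2/q)(K^2/4)=(q+1)/2$. Call $s\in\Omega^j$ *typical* if $\sum_i\omega(s_i)\le(q+2)j/2$.

Write indices as $u=\pi s$, with a prefix $\pi$ and a suffix $s\in\Omega^j$. The rows of $C$ are the following equations, where (a) and (b) range over all $j$ with $h_0\le j\le h$ and all prefixes $\pi$ of the matching length.

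(a) $x_{\pi s}=0$ for every $s\in\Omega^j$ that is not typical.

(b) $\sum_{s\in\Omega^j}s^\alpha x_{\pi s}=0$ for every $\alpha\in\{0,\dots,q-1\}^j$ with $|\alpha|\le(q-2)j/2$.

(c) $\sum_{i=1}^Lx_{(i,s)}=0$ for every $s\in\Omega^h$.

Both (a) and (b) concern a deviation of at least $j/2$ from the mean of a sum of $j$ independent variables, each of range less than $q$. By Hoeffding's inequality, each contributes at most $q^j\exp(-j/(2q^2))$ equations per prefix. Their total number is at most

$$2R\sum_{j\ge q^3}\exp(-j/(2q^2))\le8q^2\exp(-q/2)\,R\le R/L .$$

There are $R/L$ equations of type (c).

*Expanding the square.* Group the cross terms by the first position at which the two indices differ. Each group belongs to two prefixes $\pi>\pi'$ that differ only in their last entry. It has the form

$$2\sum_{s,s'\in\Omega^j}E\Big(\frac{s+s'}2\Big)x_{\pi s}x_{\pi's'},\qquad E(t)=M^{\nu(\pi\mathbf 0)+\nu(\pi'\mathbf 0)+2\nu(t)} .$$

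Here $\mathbf 0$ is the zero word of length $j$, and $t$ ranges over the box $\{-(q-1),\dots,q-1\}^j$. We have $\nu(\pi'\mathbf 0)\le\nu(\pi\mathbf 0)-(4q)^j$. By (1), the exponent of $E(t)$ is therefore less than $2\nu(\pi s)$. Hence

$$E(t)\le\eta_{\pi s}^2/M\qquad\text{for all }t\text{ and }s. \tag{2}$$

If $j<h_0$, the two indices in each term have distance at most $h_0=h/K$, and we leave the group as it is. Now let $j\ge h_0$ and put $\Delta=(q-2)j$.

**Claim A.** *There is a polynomial $E'$ of total degree at most $\Delta$ that agrees with $E$ at all points of the box with $2\|t\|_1\le\Delta$. On the box, $|E-E'|\le\Gamma_0\max E$, where $\Gamma_0$ depends only on $L$.*

List the integers as $n_0,n_1,n_2,\ldots=0,1,-1,2,-2,\dots$. Give a point $t$ the index $\alpha$ with $t_i=n_{\alpha_i}$, so that $|\alpha|\le2\|t\|_1$. The polynomial $\prod_i\prod_{l<\alpha_i}(t_i-n_l)$ has degree $|\alpha|$. It is nonzero at the point with index $\alpha$, and it vanishes at the point with index $\alpha'$ unless $\alpha'\ge\alpha$ coordinatewise. So interpolation by these polynomials, on the points of the box with $|\alpha|\le\Delta$, is an invertible triangular system. The system does not depend on $M$, which gives the bound.

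**Claim B.** *If $Cx=0$, then $\sum_{s,s'}E'\big((s+s')/2\big)x_{\pi s}x_{\pi's'}=0$.*

Expand $E'$ into monomials $s^\alpha s'^{\alpha'}$. In each of them, one of the two factors has degree at most $\Delta/2$. As a function on $\Omega^j$, this factor is a combination of monomials of no greater degree whose exponents are less than $q$. So its sum vanishes by (b).

**Claim C.** *If $s,s'$ are typical and $(E-E')\big((s+s')/2\big)\neq0$, they have opposite signs in fewer than $4j/K$ positions.*

We always have $|s_i+s_i'|\le\omega(s_i)+\omega(s_i')$. If the signs are opposite, then $|s_i+s_i'|\le\max(|s_i|,|s_i'|)\le\omega(s_i)+\omega(s_i')-K$. With $l$ opposite signs, Claim A therefore gives

$$(q-2)j<\|s+s'\|_1\le(q+2)j-Kl ,$$

and so $l<4j/K$.

By Claim B we may replace $E$ by $E-E'$. By (a) we may delete the terms in which $s$ or $s'$ is not typical. Every cross term that remains, in any group, is now a multiple of some $x_ux_v$ with $u<v$ and $\operatorname{dist}(u,v)\le5h/K$. By (2) and Claim A, its coefficient is at most $\Gamma_1\eta_v^2/M$ in absolute value, with $\Gamma_1$ depending only on $L$.

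*Separating the levels.* If $u_0=v_0$, use (c) to replace $x_u$ by $-\sum_{u'}x_{u'}$, where $u'$ runs over the indices that differ from $u$ only in the level. Each new term joins two different levels, and its distance is unchanged. If $u'$ has the higher level, then $\eta_{u'}>\eta_v$. So in all cases the coefficient bound holds with the index of higher level in the role of $v$. Collecting terms proves the lemma. □

**Theorem 16.** *Fix $r\ge2$. Given an $r$-uniform hypergraph on $n$ vertices and a sufficiently large $k$, one can compute an instance of* Parabola Subset Sum *that is positive if and only if there is a $k$-clique. The time is $f(k)\,n^{O(k/(\log k)^{1/8})}$, with $f$ computable.*

*Proof.* We write $f(k)$ for any quantity bounded by a computable function of $k$. Apply Lemma 15 with $L=\lfloor(\log k)^{1/8}\rfloor$. Since $\log R=O(L^7\log L)$, for large $k$ we have $R\le k$ and $r\exp(-h/8)\le1/L$.

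*Encoding.* The kernel of $C$ has dimension at least $R/2$. Choose $F\subseteq J$ such that $x\mapsto x_F$ is a bijection from the kernel onto $\mathbb R^F$. Choose an integer $\Theta\ge1$ such that every kernel vector with $x_F\in\Theta\mathbb Z^F$ is integral.

Distribute the $k$ positions of a vertex tuple over $F$, with at most $\lceil2k/R\rceil$ positions per index. Put $\ell=n^{\lceil2k/R\rceil}\le n^{3k/R}$. For $u\in F$, the vertices in the positions of $u$ are coded by a number $x_u\in\Theta\cdot\{0,\dots,\ell-1\}$. Every tuple then gives an integral kernel vector whose entries are bounded by some integer $H\le f(k)\ell$.

*Players.* A *player* is an $r$-tuple $\tau=(\sigma_1,\dots,\sigma_r)$ of sign vectors in $\{\pm1\}^h$. There are $m=2^{rh}$ players. Player $\tau$ *holds* the indices in

$$J_\tau=\{u\in J:\operatorname{dist}(u,\sigma_i)\le5hu_0/K\text{ for some }i\},$$

where the distance again counts opposite signs. These sets have three properties.

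* Any $r$ indices are held by a common player.
* If $u\in J_\tau$ and $\gamma_{uv}\neq0$, then $v\in J_\tau$. This follows from Lemma 15(2) and the triangle inequality.
* $|J_\tau|\le rR\exp(-h/8)\le R/L$. This follows from Hoeffding's inequality, since $5hL/K=h/4$.

Let $m_u$ be the number of players that hold $u$. Put $M=4mRH^2\Gamma+1$.

*Objects.* A *guess* of $\tau$ is an integer vector $x\in[-H,H]^{J_\tau}$ such that every $x_u$ with $u\in F\cap J_\tau$ is a valid code, and the vertices in any $r$ of the coded positions form a hyperedge. There is one object for each pair $(\tau,x)$. With $C_u$ denoting a column of $C$, it carries

$$X=\sum_{u\in J_\tau}\frac{\eta_ux_u}{m_u},\qquad Y=\sum_{u\in J_\tau}\frac1{m_u}\Big(\eta_u^2x_u^2+\sum_v\gamma_{uv}x_ux_v\Big),\qquad\lambda=\sum_{u\in J_\tau}\frac{x_u}{m_u}C_u .$$

The second property shows that $Y$ is well defined. There are at most $m(2H+1)^{R/L}\le f(k)n^{3k/L}$ objects. A *selection* is a set that contains exactly one object of each player and whose vectors $\lambda$ sum to zero.

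*Profits.* After clearing a common denominator, the vectors $\lambda$ have $D\le2R/L$ integer entries bounded by some $Z\le f(k)\ell$. Give each object a mixed-radix code. It has $m$ digits in base $m+1$, which form the unit vector of the player. It has $D$ further digits in base $2mZ+1$, which are the entries of $\lambda$ increased by $Z$. All codes are less than $Q=(m+1)^m(2mZ+1)^D$.

The profit of an object is $mQ$ plus its code. The target $P$ is $m^2Q$ plus the code of $(1,\dots,1,mZ,\dots,mZ)$. More than $m$ objects have profit greater than $P$, and fewer than $m$ have profit less than $P$. Adding $m$ codes causes no carries. So the sets of profit $P$ are exactly the selections. Moreover $P\le f(k)n^{6k/L}$.

*The parabola.* Let $I=(x^\tau)_\tau$ be a selection. Write $\operatorname{avg}_u$ for the average over the players that hold $u$, and put $\bar x_u=\operatorname{avg}_ux^\tau_u$. Then $C\bar x=0$ and $X(I)=\sum_u\eta_u\bar x_u$. Applying Lemma 15(1) to $\bar x$ gives

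$$Y(I)-X(I)^2=\sum_{v}\Big[\eta_v^2\operatorname{avg}_v(x^\tau_v-\bar x_v)^2+\sum_u\gamma_{uv}\operatorname{avg}_u\big(x^\tau_u(x^\tau_v-\bar x_v)\big)\Big]. \tag{3}$$

If all players that hold $v$ agree on its value, the bracket of $v$ is zero. Otherwise two of their values differ by at least $1$, and the first term is at least $\eta_v^2/(2m)$. By Lemma 15(3), the second term has absolute value at most

$$2RH^2\Gamma\eta_v^2/M<\eta_v^2/(2m).$$

So the bracket is positive. Hence $Y(I)\ge X(I)^2$, with equality if and only if the players agree on all indices.

If they agree, their guesses code one $k$-tuple. Any $r$ of its positions are seen by one player, so the tuple is a clique. Conversely, the kernel vector of a clique restricts to a guess for every player. These guesses form a selection on which the players agree.

Finally, multiply all $X$ by a common denominator of the numbers $X$ and $Y$, and all $Y$ by its square. The resulting integers have length $f(k)\log n$. □

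*Proof (of Theorem 8).* The algorithms are given by Propositions 9–11. Lemma 12 gives the lower bounds in (2). It also covers (3) when some $S_b$ is not reverse convex, since P = NP contradicts the clique hypothesis.

In the remaining case, some $S_b$ is reverse convex and not flat. By Lemma 14 and Theorem 16, an FPTAS then decides the clique problem in time $f(k)n^{O(k/(\log k)^{1/8})}$ for every fixed $r$. □

Malmström's algorithm uses $G$ only by evaluating it. With access of this kind, the obstruction needs no hypothesis.

**Proposition 17.** *There is no FPTAS for reverse convex constraints in $\mathbb R^2_+$ that are given by a membership oracle.*

*Proof.* Apply Theorem 16 to the complete graph. All sets of profit $P$ satisfy $Y\ge X^2$. Equality holds for at least $\binom nk$ integer values $X=t$, because the $\eta_u$ are distinct powers of $M>2H$.

For a sufficiently small $\zeta$ of polynomial length, introduce affine coordinates in the plane by

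$$y_1=\tfrac12-\zeta X,\qquad y_2=\tfrac14+\zeta X+\zeta^2(Y+\tfrac12).$$

Give object $i$ the weight $\frac{p_i}P(\frac12,\frac14+\frac{\zeta^2}2)+(-\zeta X_i,\ \zeta X_i+\zeta^2Y_i)$. A set of profit $P$ then has the coordinates $(X(I),Y(I))$.

Let $S$ be the constraint $y_1+\sqrt{y_2}\le1$. For $y_1\le1$ it reads $Y\le X^2-\frac12$. Let $S^t$ be the union of $S$ with the part of $\mathbb R^2_+$ where $Y\le2tX-t^2$. This part is a linear piece close to $y_1+y_2\le\frac34$, so $S^t$ is a reverse convex constraint. The optimum is less than $P$ for $S$ and at least $P$ for each $S^t$.

A point of $S^t\setminus S$ satisfies $X^2-\frac12<Y\le X^2-(X-t)^2$, so $|X-t|<1$. One query therefore distinguishes at most two of the sets $S^t$ from $S$. Hence a scheme run with $\varepsilon=1/(2P)$ needs at least $\frac12\binom nk$ queries. For fixed $k$, the input size and $1/\varepsilon$ are $n^{O(k/(\log k)^{1/8})}$. Since $k$ is arbitrary, no polynomial bounds the number of queries. □

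**Example 18.** Assume the clique hypothesis. Theorem 8 then gives the best kind of scheme for each of the following constraints.

| Constraint | Type | Best scheme |
|---|---|---|
| $y_1+\min(y_2,b_2)\le b_1$ | flat | FPTAS |
| $y_1+b_2\sqrt{y_2}\le b_1$ | reverse convex, not flat | EPTAS |
| $y_1y_2\le b_1$ | reverse convex, not flat | EPTAS |
| $y_1^2+y_2^2\le b_1$ | not reverse convex | PTAS |
| $y_1\le b_1\wedge y_2\le b_2$ | not reverse convex | PTAS |

## 4 The class Min Ψ

The classification has a mirror image for covering problems.

**Definition 19.** Min Ψ is defined like Max Ψ, except that the sets $S_b$ are closed and upward closed in $\mathbb R^d_+$, the total of $p$ is minimized, and instances are required to have a feasible solution. Such a set is *reverse convex* if its complement $U$ in $\mathbb R^d_+$ is convex. It is *flat* if it is a finite union of sets $\{y\in\mathbb R^d_+:\langle a,y\rangle\ge\beta\}$ with $a\ge0$.

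**Theorem 20.** *Theorem 8 holds for* Min Ψ, *under the same hypotheses.*

*Proof.* We may assume $S\ne\mathbb R^d_+$. The set $S$ is the closure of its intersection with the open orthant, so a single gauge suffices. On the open orthant put $g(y)=\max\{s>0:y/s\in S\}$. It is monotone and homogeneous, and $y\in S$ if and only if $g(y)\ge1$.

If $U$ is convex, then $g$ is convex, by the computation in Lemma 4. Conversely, let $g$ be convex and $y,y'\in U$. A small shift in the direction $(1,\dots,1)$ moves both points into the convex set $\{g<1\}$. Since $U$ is downward closed, it contains the segment from $y$ to $y'$. Likewise, $S$ is flat if and only if $g$ is a maximum of finitely many linear functions. The proof of Lemma 5, with the inequalities reversed, gives the two local forms

$$g(z+te)\le1-t^2\qquad\text{and}\qquad g(z+te)=1+t^2+O(|t|^3).$$

*Algorithms.* In Proposition 9, let $I_0$ consist of the $N$ most expensive objects of $I^*$. Minimize in the linear program and take $I_\mu=\{i\in A':p'(i)\le\langle\mu,w(i)\rangle\}$, which rounds up at most $d$ variables. In Proposition 10, use the FPTAS for minimum knapsack [15].

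For Proposition 11, note that $U-\mathbb R^d_+$ is open and convex in $\mathbb R^d$ and does not contain $w(I^*)$. Separation gives $a\ge0$ such that every $y\ge0$ with $\langle a,y\rangle\ge\langle a,w(I^*)\rangle$ lies in $S$. Always take the objects of cost zero, and run `OneDir` with $T=\{1,\dots,d\}$, preferring greater sizes throughout. A table entry has at most $2N$ objects, so rounding adds at most $2\Lambda/N$ to the cost. The shortest sufficient initial segment adds at most $\Lambda/N$.

*Reductions.* Round the weights up instead of down. Add one object of cost $P+1$ that is feasible by itself, and take $\varepsilon<1/(P+1)$. In Lemma 12 keep the weights, and observe that every set of fewer than $k$ of the original objects extends to a set of $k$ of them. In Lemma 14 use

$$w(i)=(1+\zeta^2/2)\big((p_i/P-\zeta^2Y_i)z+\zeta X_ie\big).$$

A set of cost $P$ then has gauge at least $1$ if $Y\le X^2$, and at most $1-\zeta^2/4$ otherwise. A nonempty set of smaller cost has gauge at most $(1+\frac{\zeta^2}2)(1+\frac1{4P})(1-\frac1P)\le1-\zeta^2/4$. Theorem 16 now applies as before. □

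**Example 21.** Among covering constraints, $\max(y_1,y_2)\ge b$ has an FPTAS. The constraint $y_1^2+y_2^2\ge b$ has an EPTAS but, under the clique hypothesis, no FPTAS. The constraint $y_1y_2\ge b$ has a PTAS but no EPTAS unless FPT = W[1].

## References

1. A. Abboud, K. Lewi, and R. Williams. Losing weight by gaining edges. In *Proc. ESA*, 2014.
2. S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry.* Springer, 2nd edition, 2006.
3. P. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming.* PhD thesis, University of Michigan, 1983.
4. J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 72:1346–1367, 2006.
5. Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, Hexagon 2610.00577, 2026. As cited in [14].
6. E. Croot, V. Lev, and P. Pach. Progression-free sets in $\mathbb Z_4^n$ are exponentially small. *Ann. of Math.*, 185:331–337, 2017.
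7. R. Downey and M. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoret. Comput. Sci.*, 141:109–131, 1995.
8. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
9. Z. Dvir and B. Edelman. Matrix rigidity and the Croot–Lev–Pach lemma. *Theory of Computing*, 15, 2019.
10. Z. Dvir and A. Liu. Fourier and circulant matrices are not rigid. *Theory of Computing*, 16, 2020.
11. H. Edelsbrunner. *Algorithms in Combinatorial Geometry.* Springer, 1987.
12. K. Elbassioni and T. T. Nguyen. Approximation schemes for binary quadratic programming problems with low cp-rank decompositions. arXiv:1411.5050, 2014.
13. A. Frieze and M. Clarke. Approximation algorithms for the $m$-dimensional 0-1 knapsack problem: worst-case and probabilistic analyses. *European J. Oper. Res.*, 15:100–109, 1984.
14. D. Frijio. A disproof of the τ-conjecture for Newton polygons. arXiv:2612.49731, 2026.
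15. G. Gens and E. Levner. Computational complexity of approximation algorithms for combinatorial problems. In *Proc. MFCS*, 1979.
16. V. Goyal and R. Ravi. A PTAS for the chance-constrained knapsack problem with random item sizes. *Oper. Res. Lett.*, 38:161–164, 2010.
17. E. Grädel and Y. Gurevich. Metafinite model theory. In *Logic and Computational Complexity*, LNCS 960, pages 313–366, 1995.
18. D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization.* PhD thesis, University of California, Berkeley, 1980.
19. O. Ibarra and C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 22:463–468, 1975.
20. J. Kim and K. Lee. Non-convex relaxation and 1/2-approximation algorithm for the chance-constrained binary knapsack problem. arXiv:2403.06686, 2024.
21. B. Korte and R. Schrader. On the existence of fast approximation schemes. In *Nonlinear Programming 4*, pages 415–437, 1981.
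22. A. Kulik and H. Shachnai. There is no EPTAS for two-dimensional knapsack. *Inform. Process. Lett.*, 110:707–710, 2010.
23. A. Malmström. Optimization problems with approximation schemes. In *Computer Science Logic (CSL '96)*, LNCS 1258, 1997.
24. K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.*, 63:253–267, 2001.
25. E. Nikolova, J. Kelner, M. Brand, and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *Proc. ESA*, 2006.
26. C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43:425–440, 1991.
27. G. Shabtai, D. Raz, and Y. Shavitt. A relaxed FPTAS for chance-constrained knapsack. In *Proc. ISAAC*, LIPIcs 123, pages 72:1–72:12, 2018.
28. G. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS J. Comput.*, 12:57–74, 2000.
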